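\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\hcap}{hcap}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Tr}{Tr}
\def\Cp{\mathbb C_+}
\def\mS{\mathcal S}
\def\mI{\mathcal I}

\begin{document}
\title{\textbf{Anti-Hebbian Linear Dynamics in High Dimensions: A Capacity Law and the Lifetime of Mean Field Theory}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the linear recurrent network with anti-Hebbian plasticity, $\dot h=-Mh$, $\dot M=\gamma hh^\top/N$ with $\gamma>0$. Bordelon and Pehlevan derived its non-stationary dynamical mean field theory (DMFT) for GOE initial weights and integrated it numerically. For any initial matrix, symmetric or not, the flow is a classical form of Kalman filtering, so a Fredholm determinant encodes the activity $|h|^2/N$. We find the asymptotics of this determinant. If the initial matrix satisfies a spectral confinement bound and a regularity condition of Stahl--Totik type, then $\gamma$ times the time-averaged activity converges to the half-plane capacity of the unstable spectrum. For Gaussian elliptic matrices with symmetry parameter $-1<\eta\le1$, which include GOE and Ginibre matrices, we prove more. The mean field correlation relaxes to $(1+\eta)J_1(2\tau)/(\gamma\tau)$, so the power spectrum is a semicircle. The time-averaged activity of the finite network has the mean field value for all $1\ll t\ll N$. At $t=sN$ it is strictly smaller and is given by a constrained equilibrium problem. For Ginibre matrices the accumulated activity saturates, to leading order, exactly at $t=4N/\pi$.
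\end{abstract}

\tableofcontents

\section{Introduction}

In many high dimensional systems a random matrix drives the state while the state rewrites the matrix. Examples include neural networks that learn features from a random initialization, and recurrent circuits with synaptic plasticity \cite{MPC,CA}. Dynamical mean field theory (DMFT) reduces such systems to equations for two-time correlation and response functions. For a frozen matrix and linear dynamics, Bordelon and Pehlevan \cite{BP} solve these equations by Fourier transform and relate the answer to the spectrum. For an evolving matrix, time translation invariance is lost and the equations are usually integrated numerically.

The basic example of an evolving matrix in \cite{BP} is the anti-Hebbian network
\begin{align}\label{eq:model}
\frac{d}{dt}h(t)=-M(t)h(t)\ ,\quad \frac{d}{dt}M(t)=\frac{\gamma}{N}h(t)h(t)^\top\ ,\quad C(t,t')=\frac1N h(t)\cdot h(t').
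\end{align}
Throughout, $\gamma>0$. For GOE initial weights, the numerics in \cite{BP} show the activity $C(t,t)$ approaching a plateau. The spectrum of $M(t)$ was later studied with a two-level DMFT \cite[Appendix B]{LPB}. We ask what property of the initial matrix determines the plateau, what the network does on it, and how long it lasts at finite $N$. The last question lies outside the usual justifications of DMFT, which fix the time horizon before taking $N\to\infty$ \cite{BDG,CCM}.

Our main result answers the first question with a conformal invariant. Let $E$ be the limiting spectrum of $-M(0)$, and suppose that the part of the right half-plane outside $E$ is simply connected. Map it conformally onto the right half-plane by $\varphi(z)=z-a/z+O(z^{-2})$. Under the confinement and regularity hypotheses of Theorem \ref{thm:cap}, the time-averaged activity is $a/\gamma$. The initial matrix need not be normal.

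Several ingredients come from other fields. Equations \eqref{eq:model} are the Chandrasekhar equations that Kailath introduced for Kalman filtering \cite{Kai}. Their solution by an integral equation of Gelfand--Levitan and Krein type is classical \cite{GL,KLM}, so our contribution in Proposition \ref{prop:exact} is only the identification. For symmetric $M(0)$ the activity is proportional to a Schr\"odinger potential. In that case our results are close relatives of the soliton gas asymptotics of \cite{GGJM} and of the regularity theory of Eichinger and Luki\'c \cite{EL}, which links the mean of a potential to its spectrum. Our energy functional also gives the mean intensity of soliton condensates \cite{KT,BT}. Estimating a determinant by its largest Cauchy minor is the idea of Lax and Levermore \cite{LL}, and a similar constrained equilibrium problem governs the Lanczos iteration \cite{Kui}. The new step is a comparison between the filtering determinant of a possibly non-normal matrix and a Coulomb gas, with errors that are controlled jointly in time and dimension.

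\subsection*{Plan for this Paper}
The main text gives the results and examples. The longer proofs are in the appendices.
\begin{itemize}
\item \textbf{Exact Solution.} For every initial matrix, the frozen two-point function determines the plastic one through a linear integral equation.
\item \textbf{GOE, Ginibre and Elliptic Matrices.} For these Gaussian ensembles, the mean field dynamics relax to an explicit stationary state for every $\gamma>0$.
\item \textbf{General Spectra.} Under two hypotheses on the initial matrix, the mean activity is a half-plane capacity.
\item \textbf{Beyond Mean Field Times.} For the Gaussian ensembles, the mean field value of the time-averaged activity persists for $t\ll N$ and fails at $t\propto N$. We find the law that replaces it.
\end{itemize}

\paragraph{Notation.} We write $\Cp=\{\re z>0\}$. For a compact set $E$, its logarithmic capacity is $\capa E$ and its closed $\epsilon$-neighborhood is $E_\epsilon$. A kernel $K$ defines an operator $K_t$ on $L^2[0,t]$. Inequalities between operators are inequalities of quadratic forms. We write $J_1$ for the Bessel function and set $J_1(2\tau)/\tau=1$ at $\tau=0$.

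\section{Linear Dynamical Systems with Plastic Couplings}

Put $x=\sqrt{\gamma/N}\,h$, $b=x(0)$ and $W=-M(0)$, so that the unstable modes are the eigenvalues of $W$ in $\Cp$. Eliminating $M(t)$ from \eqref{eq:model} gives
\begin{align}\label{eq:x}
\dot x(t)=Wx(t)-\int_0^t c(t,t')x(t')\,dt'\ ,\quad c(t,t')=x(t)\cdot x(t')=\gamma C(t,t').
\end{align}
This equation makes sense for any bounded operator $W$ and vector $b$ in a real Hilbert space. We call the pair $(W,b)$ a \emph{system}. Infinite dimensional systems will represent $N\to\infty$ limits.

\paragraph{A Conservation Law} Differentiation shows that $MM^\top+xx^\top$ is constant, whether or not $M$ is symmetric. Hence $P=M-M(0)$ obeys the Kalman--Bucy Riccati equation
\[
\dot P=bb^\top+WP+PW^\top-P^2 .
\]
If $W$ is symmetric, one also finds $\ddot x=(W^2+bb^\top-2c(t,t))x$. This is the Schr\"odinger equation mentioned above.

\paragraph{From Frozen to Plastic Correlations} Let $x_0(t)=e^{tW}b$ be the frozen trajectory and let $c_0(t,t')=x_0(t)\cdot x_0(t')$. Up to the factor $\gamma$, this is the two-point function that \cite{BP} computes for many ensembles. Define a positive semidefinite kernel and its determinant by
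\begin{align}\label{eq:K}
K(t,t')=\int_0^{\min(t,t')}c_0(t-r,t'-r)\,dr\ ,\quad Z(t)=\det(I+K_t).
\end{align}

\begin{proposition}\label{prop:exact}
For every system, \eqref{eq:x} has a unique global solution. With $\ell(t,\cdot)=-(I+K_t)^{-1}K(t,\cdot)$, it satisfies
\begin{align}\label{eq:exact}
x(t)=x_0(t)+\int_0^t\ell(t,t')x_0(t')\,dt'\ ,\quad \int_0^tc(t',t')\,dt'=\frac{d}{dt}\log Z(t).
\end{align}
In particular $\log Z$ is convex. Moreover, $c$ depends continuously on $c_0$ for locally uniform convergence.
\end{proposition}

We include a proof in Appendix \ref{app:exact}. By the last statement, the plastic network has a mean field limit whenever the frozen one does.

\section{Warmup Problem: GOE, Ginibre and Elliptic Matrices}\label{sec:warm}

Fix $-1<\eta\le1$. In the \emph{Gaussian elliptic ensemble}, the diagonal entries of $M(0)$ and the pairs $(M_{ij},M_{ji})$ with $i<j$ are independent centered Gaussians. For $i\ne j$ their covariances are
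\[
\left<M_{ij}^2\right>=\frac1N\ ,\quad \left<M_{ij}M_{ji}\right>=\frac\eta N\ ,\quad \left<M_{ii}^2\right>=\frac{1+\eta}{N}.
\]
Thus $\eta=1$ is the GOE and $\eta=0$ is the real Ginibre ensemble. For this ensemble we always take $h(0)$ independent of $M(0)$, with $|h(0)|^2/N\to1$ in probability.

\begin{theorem}[Stationary state]\label{thm:stat}
For the Gaussian elliptic ensemble and any $\gamma>0$, the function $C(t,t')$ converges as $N\to\infty$, locally uniformly and in probability, to a deterministic limit $C_\infty$. For every $\tau\ge0$,
\begin{align}\label{eq:stat}
\lim_{t\to\infty}C_\infty(t+\tau,t)=\frac{1+\eta}{\gamma}\,\frac{J_1(2\tau)}{\tau}=\frac{1+\eta}{\gamma}\int_{-2}^2e^{i\omega\tau}\frac{\sqrt{4-\omega^2}}{2\pi}\,d\omega .
\end{align}
If $\gamma=1+\eta$, equality holds at every $t$ without taking the limit. For the GOE, the whole transient is given by
\[
\gamma C_\infty(t,t)=2+\frac{d^2}{dt^2}\log\det\left(I+\left(\tfrac\gamma2-1\right)B_t\right),\quad B(t,t')=\int_{|t-t'|}^{t+t'}\frac{J_1(2u)}{u}\,du .
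\]
\end{theorem}

Up to its amplitude, \eqref{eq:stat} is the correlation function of the frozen \emph{anti-symmetric} Gaussian network reviewed in \cite{BP}. The plastic network reaches this state even for $\eta=1$, where $M(t)$ is symmetric at all times.

\paragraph{The Limiting System} Let $S$ be the shift $Se_n=e_{n+1}$ on $\ell^2(\{0,1,\dots\})$. Appendix \ref{app:gauss} shows that $c_0$ converges to the frozen correlation of
\begin{align}\label{eq:shift}
W=S+\eta S^\top\ ,\quad b=\sqrt\gamma\,e_0 .
\end{align}
By Proposition \ref{prop:exact}, $\gamma C_\infty$ exists and is the plastic correlation of this system.

\paragraph{An Exactly Stationary Solution} Let $A=S-S^\top$ and $j_n(t)=e_{n-1}\cdot e^{tA}e_0$. Direct substitution gives
\[
(p-A)^{-1}e_0=\sum_{n\ge1}w(p)^{-n}e_{n-1}\ ,\quad w(p)=\tfrac12\left(p+\sqrt{p^2+4}\right).
\]
So $j_n$ has Laplace transform $w^{-n}$, and in particular $j_1(t)=J_1(2t)/t$. Since $S^\top e_0=0$ and $[S^\top,A]=e_0e_0^\top$, Duhamel's formula gives
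\[
S^\top e^{tA}e_0=\int_0^tj_1(t-t')\,e^{t'A}e_0\,dt'.
\]
Now $W=A+\gamma_\star S^\top$ with $\gamma_\star=1+\eta$. It follows that $x_\star(t)=\sqrt{\gamma_\star}\,e^{tA}e_0$ solves \eqref{eq:x} when $\gamma=\gamma_\star$, and its correlation is $c_\star(t,t')=\gamma_\star j_1(t-t')$. Appendix \ref{app:relax} proves that $c$ relaxes to $c_\star$ for every other $\gamma$.

\section{General Spectra and Half-Plane Capacity}

The Green function of $\Cp$ is $G(z,z')=\log\frac{|z+\bar z'|}{|z-z'|}$. For a finite positive measure $\nu$ on a bounded part of $\Cp$, define
\begin{align}
\mI[\nu]=\iint G\,d\nu\,d\nu\ ,\quad \mS_s[\nu]=2s\int\re z\,d\nu-\mI[\nu].
\end{align}
The energy $\mI$ is strictly positive definite on differences of measures of finite energy \cite{Lan}. For a compact set $E$ we put
\[
\hcap(E)=2\sup\left\{\mS_1[\nu]:\ \nu\text{ is carried by }E\cap\Cp\right\}.
\]
By monotone convergence, it suffices to use measures supported away from the imaginary axis.

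\paragraph{Computing the Capacity} Suppose that $\varphi(z)=z-a/z+O(z^{-2})$ maps $\Cp\setminus E$ conformally onto $\Cp$. Then $\hcap(E)=a$, which is the definition used in Loewner theory \cite{Law}. To see this, extend $\re\varphi$ by zero on $E$. The function $\re z-\re\varphi$ is bounded and superharmonic on $\Cp$ and vanishes on the boundary. It is therefore the Green potential of a measure $\mu_E$ on $\partial E\cap\Cp$. Its decay at infinity gives $a=2\int\re z\,d\mu_E$. The potential equals $\re z$ on $E$, so every $\nu$ of finite energy on $E\cap\Cp$ satisfies
\begin{align}\label{eq:square}
\mS_1[\nu]=a/2-\mI[\nu-\mu_E].
\end{align}
Restrictions of $\mu_E$ to $\{\re z\ge\delta\}$ approach the value $a/2$ as $\delta\to0$.

\paragraph{The Capacity Law} The state must be able to explore the spectrum. We measure this by the Gram determinants of the Krylov vectors,
\[
D_k=\det\left[(W^ib)\cdot(W^jb)\right]_{0\le i,j<k}.
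\]

\begin{theorem}[Capacity law]\label{thm:cap}
Let $(W_N,b_N)$ be systems with $\|W_N\|$ and $|b_N|$ bounded, let $t_N\to\infty$, and let $E$ be compact with $\capa E>0$. Assume the following.
\begin{itemize}
\item[(A1)] \emph{Confinement.} For each $\epsilon>0$ there is $\kappa_\epsilon$ such that, for all large $N$ and all polynomials $f$, $|f(W_N)b_N|\le\kappa_\epsilon\max_{E_\epsilon}|f|$.
\item[(A2)] \emph{Regularity.} $\liminf_N k_N^{-2}\log D_{k_N}(W_N,b_N)\ge\log\capa E$ whenever $k_N\to\infty$ and $k_N=O(t_N)$.
\end{itemize}
Then
\begin{align}
\lim_{N\to\infty}\frac1{t_N}\int_0^{t_N}c_N(t,t)\,dt=\hcap(E).
\end{align}
\end{theorem}

The sequence of systems may be constant, which covers the long time limit of a mean field theory. By Cauchy's formula, (A1) holds if the resolvents are uniformly bounded outside each $E_\epsilon$ for large $N$. Condition (A2) is an operator form of Stahl--Totik regularity \cite{ST}. Neither condition depends on $\gamma$, and both are preserved by real affine changes of $W$ and $E$. The proof is in Appendices \ref{app:gas} and \ref{app:limits}.

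\subsection{Examples}

\paragraph{Symmetric Matrices} Suppose that the limiting frozen correlation is $\gamma\int e^{(t+t')\lambda}d\rho(\lambda)$. Let the support $E$ of $\rho$ be a finite union of compact intervals, on which $\rho$ has an almost everywhere positive density. The limiting system is multiplication by $\lambda$ on $L^2(\rho)$, with $b=\sqrt\gamma$. Condition (A1) is immediate. Condition (A2) holds because such measures are regular \cite[Ch.~4]{ST}: their monic orthogonal polynomials of degree $j$ have norm $(\capa E+o(1))^j$. If $E\cap\Cp=(0,\lambda_+]$, then $\varphi(z)=\sqrt{z^2-\lambda_+^2}$ and the mean field activity has time average $\lambda_+^2/(2\gamma)$. Only the edge matters, so shifted Wigner and Wishart matrices with the same unstable interval have the same plateau.

\paragraph{Elliptic Matrices} Here $E$ is the filled ellipse with real semi-axis $1+\eta$ and imaginary semi-axis $1-\eta$. Its exterior is parametrized by $z=w+\eta/w$ with $|w|>1$, so $\capa E=1$. The map is $\varphi=w-1/w$, which gives $\hcap(E)=1+\eta$, in agreement with Theorem \ref{thm:stat}. Appendix \ref{app:gauss} verifies (A1) and (A2) for all $t_N=o(N)$.

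\paragraph{Leaky Asymmetric Networks} Let $M(0)$ be the identity plus $g$ times a real Ginibre matrix, with $g>1$. The unstable spectrum is a circular segment with corners $\pm ir$, where $r=\sqrt{g^2-1}$. Opening the two corners gives
\[
\varphi(z)=\alpha r\cot\left(\alpha\arctan\frac rz\right),\quad \alpha=\frac{\pi}{\pi-\arccos(1/g)}.
\]
Expanding at infinity, the time-averaged activity for $1\ll t\ll N$ converges in probability to
\begin{align}
\frac{(g^2-1)(\alpha^2-1)}{3\gamma}.
\end{align}
Near the onset of instability this scales as $(g-1)^{3/2}$, whereas the symmetric formula above has exponent $2$.

\section{Beyond Mean Field Times}

A finite network has only $O(N)$ unstable modes. At times of order $N$ their density matters, and it enters as an upper constraint on the measure $\nu$.

\begin{theorem}[Times of order $N$]\label{thm:N}
Let $W_N$ be real $N\times N$ matrices with distinct eigenvalues $\lambda_j$, and let $\|W_N\|$ and $|b_N|$ be bounded. Suppose that the empirical eigenvalue distribution converges weakly to $\rho$, and that $\Sigma(\rho)=\iint\log|z-z'|\,d\rho\,d\rho>-\infty$. Assume also that
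\begin{itemize}
\item[(B1)] $|f(W_N)b_N|\le e^{o(N)}\max_j|f(\lambda_j)|$, uniformly over polynomials $f$;
\item[(B2)] $\liminf_N N^{-2}\log D_N(W_N,b_N)\ge\Sigma(\rho)$.
\end{itemize}
Let $\rho_+$ be the restriction of $\rho$ to $\Cp$. For each $s>0$, the functional $\mS_s$ has a unique maximizer $\nu_s$ among measures $0\le\nu\le\rho_+$, and
\begin{align}
\lim_{N\to\infty}\frac1N\int_0^{sN}c_N(t,t)\,dt=m(s)\ ,\quad m(s)\equiv2\int\re z\,d\nu_s .
\end{align}
\end{theorem}

The quantity under the limit equals $\frac1N\Tr[M(sN)-M(0)]$, the total plastic change per neuron. The proof is in Appendices \ref{app:gas} and \ref{app:limits}. For the Gaussian ensembles we verify all hypotheses in Appendix \ref{app:gauss} and obtain the following.

\begin{theorem}[Lifetime of the mean field plateau]\label{thm:life}
Consider the Gaussian elliptic ensemble with $-1<\eta\le1$ and $\gamma>0$. Let $\bar C(t)=t^{-1}\int_0^tC(t',t')\,dt'$. Define $m$ using the elliptic law $\rho$, which is the semicircle law when $\eta=1$.
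\begin{enumerate}
\item If $t_N\to\infty$ and $t_N/N\to0$, then $\gamma\bar C(t_N)\to1+\eta$ in probability.
\item For each $s>0$, $\gamma\bar C(sN)\to m(s)/s$ in probability, and $m(s)/s<1+\eta$.
\item We have $m(s)\le\frac{4(1+\eta)}{3\pi}$, with equality if and only if
\[
s\ge s_\star\equiv\frac4\pi\int_0^1\frac{du}{\sqrt{(1-\eta)^2+4\eta u^2}} .
\]
\end{enumerate}
\end{theorem}

\paragraph{Extinction of the Activity} For Ginibre matrices $s_\star=4/\pi$, so the mean activity over $[4N/\pi,sN]$ tends to zero for every $s>4/\pi$. For $0<\eta<1$ we have $s_\star=\frac{4}{\pi\sqrt\eta}\operatorname{artanh}\sqrt\eta$. For the GOE $s_\star=\infty$, so an extensive amount of plastic change remains after any fixed multiple of $N$.

\section{Discussion}

For frozen linear dynamics, DMFT is tied to the spectrum through the resolvent. For anti-Hebbian dynamics with regular initial matrices, we have shown that the mean activity is tied to the spectrum through half-plane capacity. In the elliptic ensemble the link extends to the whole stationary correlation, since $\varphi^{-1}(p)=p+\int_0^\infty e^{-p\tau}c_\star(\tau,0)\,d\tau$. We have not proved such a formula for other spectra, where our results concern time averages only. For the joint limit of large $t$ and $N$, we have checked the hypotheses only for Gaussian entries. Weight decay and nonlinear neurons, as in \cite{CA}, break the conservation law. Whether the capacity law survives weak perturbations of this kind is open.

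\appendix
\section*{Appendix}

\section{Derivation of the Exact Solution}\label{app:exact}

The kernel $K$ is continuous, is smooth up to the diagonal on either side, and vanishes when one argument is zero. It satisfies $(\partial_t+\partial_u)K(t,u)=c_0(t,u)$. The definition of $\ell$ reads
\begin{align}\label{eq:GL}
\ell(t,u)+K(t,u)+\int_0^t\ell(t,v)K(v,u)\,dv=0\ ,\quad 0\le u\le t.
\end{align}
Rescaling $[0,t]$ to $[0,1]$ shows that $\ell$ is $C^1$ on this triangle. Also $\ell(t,0)=0$.

View $\ell$ as a lower triangular (Volterra) operator on any $L^2[0,T]$. By \eqref{eq:GL}, $(I+\ell)(I+K)-I$ is upper triangular. So is $(I+\ell)(I+K)(I+\ell)^*-I$, which is self-adjoint and therefore zero. Thus
\begin{align}\label{eq:chol}
(I+\ell)(I+K)(I+\ell)^*=I\ ,\quad (I+K)^{-1}=(I+\ell)^*(I+\ell).
\end{align}

Define $x=(I+\ell)x_0$, $c(t,u)=x(t)\cdot x(u)$ and $\ell'=(\partial_t+\partial_u)\ell$. Apply $\partial_t+\partial_u$ to \eqref{eq:GL}, substitute $\partial_uK(v,u)=c_0(v,u)-\partial_vK(v,u)$, and integrate by parts. The boundary terms cancel, leaving
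\[
(I+K_t)\ell'(t,\cdot)=-x(t)\cdot x_0(\cdot).
\]
By \eqref{eq:chol} on $L^2[0,t]$, we get $\ell'(t,\cdot)=-(I+\ell)^*c(t,\cdot)$. In particular $\ell'(t,t)=-c(t,t)$.

Let $\dot y_0=Vy_0$, where $V$ is any scalar or bounded operator, and put $y=(I+\ell)y_0$. Another integration by parts gives
\begin{align}\label{eq:inter}
\dot y(t)=Vy(t)+\int_0^t\ell'(t,u)y_0(u)\,du=Vy(t)-\int_0^tc(t,u)y(u)\,du .
\end{align}
Taking $V=W$ and $y_0=x_0$ shows that $x$ solves \eqref{eq:x}. The solution is unique because $(x,\int_0^txx^\top)$ obeys a locally Lipschitz differential equation.

Fredholm's formula states that $\frac{d}{dt}\log Z$ is the kernel of $K_t(I+K_t)^{-1}$ at $(t,t)$. This equals $-\ell(t,t)=\int_0^tc(u,u)\,du$. Finally, $\|(I+K_t)^{-1}\|\le1$, so $\ell(t,\cdot)\in L^2[0,t]$ depends continuously on $c_0$, locally uniformly in $t$. Hence so does $c=(I+\ell)c_0(I+\ell)^*$. \qed

\section{Relaxation to the Stationary State}\label{app:relax}

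We prove the remaining claims of Theorem \ref{thm:stat} for the system \eqref{eq:shift}. A star marks objects at $\gamma=\gamma_\star$. We set $\theta=\gamma/\gamma_\star$, so that $K=\theta K_\star$.

\paragraph{Expanding around the Stationary Solution} Let $U=I+\ell_\star$ and $B=UK_\star U^*$. By triangularity, $B$ has a continuous kernel that does not depend on the time horizon. By \eqref{eq:chol},
\[
B=I-UU^*\ ,\quad 0\le B_t\le I\ ,\quad U(I+K)U^*=I+(\theta-1)B\ \ge\ \min(1,\theta)I .
\]
Let $q$ solve \eqref{eq:GL} with $(\theta-1)B$ in place of $K$. Then $(I+q)U(I+K)-I$ is upper triangular. The solution of \eqref{eq:GL} is unique, so $I+\ell=(I+q)U$. Consequently
\begin{align}\label{eq:dress}
x=\sqrt\theta\,(I+q)x_\star\ ,\quad Z(t)=e^{\gamma_\star t^2/2}\det(I+(\theta-1)B_t).
\end{align}

\paragraph{Computing the Kernel} Since $B_t\ge0$ for all $t$, the operator $U$ is a contraction on $L^2(\mathbb R_+)$. Take the Laplace transform of \eqref{eq:inter} with $c=c_\star$ and $y_0(t)=e^{zt}$, $z<0$. For $p>0$ this gives
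\[
\langle e^{-p\,\cdot},Ue^{z\,\cdot}\rangle=\frac1{\psi(p)-z}\ ,\quad \psi(p)=p+\frac{\gamma_\star}{w}=w+\frac\eta w ,
\]
where $w=w(p)$ satisfies $p=w-1/w$. The exponentials span a dense subspace, so $U^*e^{-p\,\cdot}=e^{-\psi(p)\,\cdot}$. With $w'=w(p')$, the double Laplace transform of $B$ is therefore
\[
\frac1{p+p'}-\frac1{\psi(p)+\psi(p')}=\frac1{p+p'}\,\frac{\gamma_\star}{ww'+\eta}.
\]
The kernels $K_\star$, $\ell_\star$ and $B$ grow at most exponentially. We may thus expand in $1/(ww')$ for large $p,p'$ and invert:
\begin{align}\label{eq:B}
B(t,t')=\gamma_\star\sum_{n\ge1}(-\eta)^{n-1}\int_0^{\min(t,t')}j_n(t-r)j_n(t'-r)\,dr .
\end{align}
The series converges absolutely because $\sum_nj_n^2=1$. Conjugation by $\mathrm{diag}((-1)^n)$ sends $A$ to $-A$, so $\sum_n(-1)^{n-1}j_n(t)j_n(t')=j_1(t+t')$. For $\eta=1$ this gives $B(t,t')=\int_{|t-t'|}^{t+t'}j_1$. Together with \eqref{eq:dress}, it proves the GOE formula.

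\paragraph{The Kernel at Late Times} Set $\tilde B_t(u,v)=B(t-u,t-v)$ on $[0,t]^2$, and extend it by zero to $\mathbb R_+^2$. Let $\beta$ be the even function with Fourier transform
\[
\hat\beta(\omega)=\frac{1+\eta}{|w(i\omega)|^2+\eta}.
\]
We have $|w|\ge1$ on the closed right half-plane and $|w(i\omega)|=1$ for $|\omega|\le2$. In particular $\hat\beta=1$ on $[-2,2]$. We claim that $\tilde B_t$ converges strongly on $L^2(\mathbb R_+)$ to the operator with kernel $\beta(u-v)$, and that $\tilde B_t(\cdot,0)\to\beta$ in $L^2(\mathbb R_+)$.

Suppose first that $|\eta|<1$. Let $\mathcal J_n$ be causal convolution with $j_n$. Then $\|\mathcal J_n\|\le1$ and $\|j_n\|_2\le\|j_1\|_2$. Equation \eqref{eq:B} gives
\[
\tilde B_t=\gamma_\star\sum_n(-\eta)^{n-1}\mathcal J_n^*1_{[0,t]}\mathcal J_n\ ,\quad \tilde B_t(\cdot,0)=\gamma_\star\sum_n(-\eta)^{n-1}\mathcal J_n^*1_{[0,t]}j_n .
\]
Both claims follow term by term, since $\mathcal J_n^*\mathcal J_n$ has symbol $|w|^{-2n}$.

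For $\eta=1$, the Fourier transform of $\int_{|u|}^\infty j_1$ is $-2\operatorname{Im}(1/w(i\omega))/\omega=\hat\beta(\omega)$. So $\beta(u)=\int_{|u|}^\infty j_1$, which is $O(|u|^{-3/2})$ by the Bessel asymptotics. On $[0,t]^2$ we have $\tilde B_t(u,v)=\beta(u-v)-\beta(2t-u-v)$. The second term tends to zero in $L^2(du)$, uniformly for bounded $v$. Since $\|\tilde B_t\|\le1$, both claims follow.

\paragraph{The Limiting Correlation} The operators $I+(\theta-1)\tilde B_t$ are uniformly positive, so their inverses converge strongly. Hence $q_t(u)=q(t,t-u)1_{u\le t}$ converges in $L^2(\mathbb R_+)$ to some $q_\infty$, which we extend by zero to $\mathbb R$. The limiting equation says that $q_\infty+(\theta-1)(\beta+\beta*q_\infty)$ vanishes on $\mathbb R_+$. Taking Fourier transforms and multiplying by $\overline{1+\hat q_\infty}$, we see that
\[
|1+\hat q_\infty|^2\big(1+(\theta-1)\hat\beta\big)-1
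\]
is the Fourier transform of a real function supported on $\mathbb R_-$. The transform is real, so that function is even and therefore zero. Thus $\theta|1+\hat q_\infty|^2=1$ almost everywhere on $[-2,2]$. By \eqref{eq:dress},
\[
c(t+\tau,t)=\theta\gamma_\star\int_{-2}^2e^{i\omega\tau}(1+\hat q_{t+\tau})\overline{(1+\hat q_t)}\,\frac{\sqrt{4-\omega^2}}{2\pi}\,d\omega\ \longrightarrow\ \gamma_\star j_1(\tau),
\]
because $\hat q_t\to\hat q_\infty$ in $L^2$. This is \eqref{eq:stat}. \qed

\section{Comparison with a Coulomb Gas}\label{app:gas}

Fix a system with $\|W\|,|b|\le\Lambda$, where $\Lambda\ge1$. Let $t\ge2$, $R=\Lambda+1$ and $k=\lceil10Rt\rceil$. Then
\begin{align}\label{eq:taylor}
e^{Rt}(Rt)^k/k!\le e^{-12Rt}.
\end{align}
The letter $L$ denotes constants that depend only on $\Lambda$. All spaces are complexified. We assume that $\sigma$ is a probability measure on $\{|z|\le R\}$ and that, for some $\kappa\ge1$,
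\begin{align}\label{eq:dom}
|f(W)b|^2\le\kappa\int|f|^2d\sigma
\end{align}
for all polynomials $f$, and hence for all entire $f$.

For $f\in L^2[0,t]$ put $f_r(z)=\int_r^tf(u)e^{(u-r)z}du$. Then \eqref{eq:K} says
\begin{align}\label{eq:form}
\langle f,K_tf\rangle=\int_0^t|f_r(W)b|^2dr .
\end{align}
For a measure $\mu$, let $Q^\mu$ be the operator on $L^2[0,t]$ with quadratic form $\int|f_0|^2d\mu$. For a finite set $X\subset\Cp$, Cauchy's determinant formula gives
\begin{align}\label{eq:cauchy}
\det\left[\frac{e^{t(z+\bar z')}}{z+\bar z'}\right]_{z,z'\in X}=\frac{e^{H_t(X)}}{\prod_{z\in X}2\re z}\ ,\quad H_t(X)=2t\sum_{z\in X}\re z-\sum_{z\ne z'}G(z,z'),
\end{align}
where the last sum runs over ordered pairs in $X$.

\subsection{Upper Bound}

\begin{lemma}\label{lem:up}
Under \eqref{eq:dom}, we have $\log Z(t)\le\sup_XH_t(X)+Lt\log(\kappa t)$. The supremum is over sets $X\subset\operatorname{supp}\sigma\cap\Cp$ with at most $k$ points.
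\end{lemma}

\begin{proof}
\emph{Reduction to dimension $k$.} Write $1_{u>0}e^{uW}b$ as the inverse Laplace transform of $(p-W)^{-1}b$. Deform the contour to the rays $\{i\omega:|\omega|\ge R\}$ and the right semicircle of radius $R$. By Plancherel, the rays contribute a function of $u$ whose $L^2(\mathbb R)$ norm is at most $L$. The semicircle contributes a function whose $k$th derivative is at most $LR^ke^{R|u|}$. By \eqref{eq:taylor}, on $[-t,t]$ this second function is within $Le^{-12Rt}$ of a polynomial of degree less than $k$.

Let $\Pi$ project $L^2[0,t]$ onto such polynomials and let $\Pi^\perp=I-\Pi$. By \eqref{eq:form},
\[
\Tr\Pi^\perp K_t\Pi^\perp=\int_0^t\big\|\Pi^\perp[u\mapsto1_{u>r}e^{(u-r)W}b]\big\|^2dr\le Lt .
\]
Fischer's inequality for positive block operators gives $Z(t)\le e^{Lt}\det(I+\Pi K_t\Pi)$.

\emph{Removing the stable modes.} If $\re z\le0$, then $|f_r(z)|^2\le t\|f\|^2$. If $\re z>0$, the identity
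\begin{align}\label{eq:back}
f_r(z)=e^{-rz}f_0(z)-\int_0^rf(u)e^{(u-r)z}du
\end{align}
gives $|f_r(z)|^2\le2|f_0(z)|^2+2t\|f\|^2$. Let $\sigma_+$ be the restriction of $\sigma$ to $\Cp$. By \eqref{eq:dom} and \eqref{eq:form}, $K_t\le2\kappa t^2(I+Q^{\sigma_+})$. Therefore
\[
\det(I+\Pi K_t\Pi)\le(3\kappa t^2)^k\det(I+\Pi Q^{\sigma_+}\Pi).
\]

\emph{Expanding the determinant.} Since $\Pi$ has rank $k$,
\[
\det(I+\Pi Q^{\sigma_+}\Pi)\le\sum_{n\le k}\Tr\wedge^nQ^{\sigma_+}=\sum_{n\le k}\frac1{n!}\int\det\left[\int_0^te^{u(z_i+\bar z_j)}du\right]d\sigma_+^{\otimes n}.
\]
Tuples with a repeated point contribute zero. The Gram matrix in brackets increases if we first shift each $z_i$ by $1/t$ and then extend the integral to $(-\infty,t]$. The shift can only increase $G$. By \eqref{eq:cauchy}, the determinant is thus at most $(e^2t/2)^ne^{H_t(X)}$, where $X=\{z_1,\dots,z_n\}$. Summing over $n$ gives at most $e^{e^2t/2}\sup_Xe^{H_t(X)}$.
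\end{proof}

\subsection{Lower Bound}

The next lemma uses a single Gram determinant in place of a reverse form of \eqref{eq:dom}. Let $D_d^\sigma$ be the Gram determinant of $1,z,\dots,z^{d-1}$ in $L^2(\sigma)$.

\begin{lemma}\label{lem:low}
Assume \eqref{eq:dom} and $D_d>0$. Let $T$ be a bounded linear map from $L^2[0,t]$ to polynomials of degree less than $d$, such that
\[
|(f_0-Tf)(W)b|\le\|f\|\ ,\quad \|f_0-Tf\|_{L^2(\sigma)}\le\|f\| .
\]
Let $\delta>0$, and let $X\subset\{\re z\ge\delta,\ |z|\le R\}$ be a set of $n$ points with $\sum_{z\in X}|f(z)|^2\le\kappa\int|f|^2d\sigma$ for all entire $f$. Then
\[
\log Z(t)\ge H_t(X)-\log\frac{D_d^\sigma}{D_d}-L(d+n)\log\big(2\kappa(1+n/\delta)\big).
\]
\end{lemma}

\begin{proof}
Suppose that $Y_1,Y_2\ge0$ are trace class and $Y_1\le a(I+Y_2)$. If $Y_1$ has finite rank, compressing to its range gives
\begin{align}\label{eq:rank}
\det(I+Y_1)\le(1+a)^{\operatorname{rank}Y_1}\det(I+Y_2).
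\end{align}

Give the polynomials of degree less than $d$ the inner product of $L^2(\sigma)$. Let $\Theta$ represent the form $f\mapsto\kappa^{-1}|f(W)b|^2$ on this space. Then $0<\Theta\le I$ and $\det\Theta=\kappa^{-d}D_d/D_d^\sigma$.

For $r\le1$, the identity \eqref{eq:back} evaluated at $W$ gives $|f_0(W)b|^2\le L(|f_r(W)b|^2+\|f\|^2)$. Integrate over $r\in[0,1]$, and use \eqref{eq:form} and the first property of $T$. The result is $T^*\Theta T\le L(I+K_t)$. By \eqref{eq:rank} and $I\ge\Theta$,
\[
L^dZ(t)\ge\det(I+T^*\Theta T)=\det(I+\Theta^{1/2}TT^*\Theta^{1/2})\ge\det\Theta\,\det(I+T^*T).
\]

Let $Q^X$ correspond to counting measure on $X$. By the second property of $T$, we have $Q^X\le\kappa Q^\sigma\le2\kappa(I+T^*T)$. So \eqref{eq:rank} gives
\[
(1+2\kappa)^n\det(I+T^*T)\ge\det(I+Q^X)=\det(I+\Gamma)\ ,\quad \Gamma=\left[\frac{e^{t(z+\bar z')}-1}{z+\bar z'}\right]_{z,z'\in X}.
\]
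The Cauchy matrix $\Gamma_0=[1/(z+\bar z')]$ is positive with trace at most $n/\delta$. Hence $(1+n/\delta)(I+\Gamma)\ge\Gamma+\Gamma_0$. By \eqref{eq:cauchy}, $\det(\Gamma+\Gamma_0)\ge(2R)^{-n}e^{H_t(X)}$. Combining these bounds proves the lemma.
\end{proof}

\section{The Two Scaling Limits}\label{app:limits}

Extend $\mS_s$ to measures on a fixed disk by first restricting them to $\Cp$. The kernel $G$ is an increasing limit of nonnegative continuous functions with compact support in $\Cp^2$. Hence $\mS_s$ is upper semicontinuous for weak convergence. For the same reason, as $t\to\infty$,
\begin{align}\label{eq:usc}
t^{-1}\sum_{z\in X_t}\delta_z\to\nu\quad\Longrightarrow\quad\limsup t^{-2}H_t(X_t)\le\mS_1[\nu].
\end{align}
Indeed, for each truncation of $G$ the omitted diagonal terms contribute only $O(t)$ to $H_t$.

\subsection{Proof of Theorem \ref{thm:cap}}

Fix $s>0$ and put $t=st_N$. We show that $t^{-2}\log Z(t)\to\frac12\hcap(E)$. The convex functions $s\mapsto t_N^{-2}\log Z(st_N)$ then converge to $\frac12s^2\hcap(E)$. Their derivatives at $s=1$ converge too, and by \eqref{eq:exact} this is the theorem.

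Take $\Lambda$ so large that $E\subset\{|z|\le\Lambda\}$. Fix $\epsilon\in(0,1)$ and let $\sigma$ be normalized area measure on $E_\epsilon$. The mean value inequality bounds $\max_{E_{\epsilon/2}}|f|^2$ by a constant times $\int|f|^2d\sigma$. So (A1) gives \eqref{eq:dom} with $\kappa$ independent of $N$.

\paragraph{Upper Bound} Choose sets $X_t$ that come within $1$ of the supremum in Lemma \ref{lem:up}. The measures $t^{-1}\sum_{X_t}\delta_z$ lie on $E_\epsilon$ and have mass at most $11R$. By compactness and \eqref{eq:usc}, $\limsup t^{-2}\log Z(t)\le\mS_1[\nu_\epsilon]$ for some $\nu_\epsilon$ with the same two properties. As $\epsilon\to0$, a subsequence of $\nu_\epsilon$ converges to a measure on $E$. Upper semicontinuity gives $\limsup t^{-2}\log Z(t)\le\frac12\hcap(E)$.

\paragraph{Lower Bound} Since $Z\ge1$, it suffices to consider a nonzero measure $\nu$ of finite energy on $E\cap\{\re z\ge\delta\}$. Let $|\nu|$ be its mass, and draw $\lfloor t|\nu|\rfloor$ independent points from $\nu/|\nu|$. They are almost surely distinct, and the mean of $H_t$ is $t^2\mS_1[\nu]+O(t)$. Fix a configuration $X\subset E$ that attains at least the mean.

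Apply Lemma \ref{lem:low} with $d=k$, and with $Tf$ the Taylor polynomial of $f_0$ of degree less than $k$. The conditions on $T$ follow from \eqref{eq:taylor}. The condition on $X$ holds after increasing $\kappa$ to $O(t)$, again by the mean value inequality. The last error term in the lemma is then $O(t\log t)$.

It remains to compare the Gram determinants. The number $D_k^\sigma$ is the product over $j<k$ of the least squared $L^2(\sigma)$ norm of a monic polynomial of degree $j$. The least sup norm of such a polynomial on $E_\epsilon$ is $(\capa E_\epsilon+o(1))^j$ \cite[Ch.~5]{Ran}. Together with (A2), this gives
\[
\liminf t^{-2}\log Z(t)\ge\mS_1[\nu]-(10R)^2\log\frac{\capa E_\epsilon}{\capa E}.
\]
Capacity is continuous along decreasing compact sets \cite[Ch.~5]{Ran}. Let $\epsilon\to0$ and take the supremum over $\nu$. \qed

\subsection{Proof of Theorem \ref{thm:N}}

\paragraph{The Variational Problem} Since $\Sigma(\rho)>-\infty$, we have $G\in L^1(\rho_+\otimes\rho_+)$. So $\mS_s$ is continuous on the weak-$*$ compact set of densities $0\le d\nu/d\rho_+\le1$. It is also strictly concave, so it has a unique maximizer $\nu_s$. The value $F(s)=\mS_s[\nu_s]$ is a maximum of affine functions of $s$, attained at a unique point of a compact set. Hence $F$ is differentiable and $F'=m$. By convexity, it now suffices to show that $N^{-2}\log Z(sN)\to F(s)$.

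\paragraph{Upper Bound} Let $\sigma$ be the empirical eigenvalue distribution. By (B1), \eqref{eq:dom} holds with some $\kappa$ such that $N\le\kappa=e^{o(N)}$. If $X_N$ is a set of eigenvalues, every limit point of $N^{-1}\sum_{X_N}\delta_z$ is at most $\rho$. Lemma \ref{lem:up}, \eqref{eq:usc} and the identity $\mS_s[\nu]=s^2\mS_1[\nu/s]$ give $\limsup N^{-2}\log Z(sN)\le F(s)$.

\paragraph{Lower Bound} By Vandermonde's formula, $D_N^\sigma=N^{-N}\prod_{i\ne j}|\lambda_i-\lambda_j|$. Truncating the logarithm shows that $\limsup N^{-2}\log D_N^\sigma\le\Sigma(\rho)$. On the other hand, \eqref{eq:dom} gives $D_N\le\kappa^ND_N^\sigma$. With (B2), we conclude that
\[
\log\frac{D_N^\sigma}{D_N}=o(N^2)\ ,\quad \frac1{N^2}\sum_{i\ne j}\log|\lambda_i-\lambda_j|\to\Sigma(\rho).
\]
Subtracting the continuous kernel $\log\max(|z-z'|,r)$ from the second limit gives
\begin{align}\label{eq:ui}
\lim_{r\to0}\lim_{N\to\infty}\frac1{N^2}\sum_{i\ne j}\log^+\frac r{|\lambda_i-\lambda_j|}=0 .
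\end{align}

Let $\nu\le\rho_+$ be supported in $\{\re z\ge2\delta\}$. Partition the plane into small cells with $\rho$-null boundaries. In each cell of positive $\rho$-mass, keep a fraction $\nu(\text{cell})/\rho(\text{cell})$ of the eigenvalues, rounded down. Refining the partition slowly produces sets $X_N\subset\{\re z\ge\delta\}$ with $N^{-1}\sum_{X_N}\delta_z\to\nu$. By \eqref{eq:ui}, $N^{-2}H_{sN}(X_N)\to\mS_s[\nu]$.

Apply Lemma \ref{lem:low} with $d=N$, and with $Tf$ the polynomial that interpolates $f_0$ at the eigenvalues. Both approximation errors vanish, and the error terms in the lemma are $o(N^2)$. So $\liminf N^{-2}\log Z(sN)\ge\mS_s[\nu]$. Finally, take $\nu$ to be the restriction of $\nu_s$ to $\{\re z\ge2\delta\}$ and let $\delta\to0$. \qed

\section{The Gaussian Ensembles}\label{app:gauss}

The matrix $W=-M(0)$ has the same law as $M(0)$, and its eigenvalues are almost surely distinct. Let $E$ be the filled ellipse, or $[-2,2]$ if $\eta=1$. We use three known results.
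\begin{itemize}
\item The empirical eigenvalue distribution converges in probability to the uniform law $\rho$ on $E$ \cite{NO}, or to the semicircle law if $\eta=1$.
\item For each $\epsilon>0$, with probability tending to one, $\|W\|\le5$ and $\|(z-W)^{-1}\|$ is bounded by a constant on $\{\operatorname{dist}(z,E)\ge\epsilon\}$ \cite[Theorem 2.10 and Lemma 3.3]{OR}.
\item Add a fixed nonzero multiple of a real Ginibre matrix to a deterministic real matrix of bounded norm. With probability tending to one, the sum has eigenvector condition number at most a fixed power of $N$ \cite[Theorems 1.7 and 1.7G]{BGKS}.
\end{itemize}

\paragraph{Hessenberg Form} We follow Trotter's reduction \cite{Tro}. By orthogonal invariance, take $b$ proportional to $e_0$. Below the diagonal, the first column of $W$ is an isotropic Gaussian vector $v$. The corresponding row is $\eta v+\sqrt{1-\eta^2}\,v'$, where $v'$ is an independent copy of $v$. The remaining block is independent of both and is orthogonally invariant.

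Rotate $v$ onto $e_1$ and repeat. This gives a Hessenberg matrix with independent subdiagonal entries $a_j=\chi_{N-j}/\sqrt N$, where $\chi_n^2$ is chi-squared with $n$ degrees of freedom. Its superdiagonal entries are $\eta a_j$ plus centered Gaussians of variance at most $2/N$. Its other entries on or above the diagonal are centered Gaussians with the same variance bound. Hence every fixed corner converges in probability to that of $S+\eta S^\top$. Expanding $e^{tW}b$ in powers of $t$ and using $\|W\|\le5$, we find that $c_0$ converges locally uniformly to the frozen correlation of \eqref{eq:shift}. This was the claim made in Section \ref{sec:warm}.

\paragraph{Checking the Hypotheses} The Hessenberg form gives
\[
D_k=|b|^{2k}\prod_{j=1}^{k-1}a_j^{2(k-j)}.
\]
We have $\max_{j\le N/2}|a_j^2-1+j/N|\to0$ in probability. Since $\capa E=1$, this gives (A2) for $t_N=o(N)$. Condition (A1) follows from the resolvent bound and Cauchy's formula on $\partial E_\epsilon$.

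The variable $\log\chi_n^2$ has mean $\log n+O(1/n)$ and variance $O(1/n)$. Therefore
\[
N^{-2}\log D_N\to\int_0^1u\log u\,du=-\tfrac14
\]
in probability. At a point $\xi+i\zeta\in E$, the logarithmic potential of $\rho$ is $\frac{\xi^2}{2(1+\eta)}+\frac{\zeta^2}{2(1-\eta)}-\frac12$, with the middle term omitted if $\eta=1$. Averaging gives $\Sigma(\rho)=-\frac14$, so (B2) holds.

Condition (B1) is immediate for $\eta=1$. For $|\eta|<1$, the matrix $W$ is $\sqrt{1-|\eta|}$ times a Ginibre matrix plus an independent symmetric or anti-symmetric Gaussian matrix. Conditioning on the latter, the third result above gives (B1).

Every subsequence has a further subsequence along which all these statements hold almost surely. Theorems \ref{thm:cap} and \ref{thm:N} therefore give the limits in parts 1 and 2 of Theorem \ref{thm:life}.

\paragraph{Strict Inequality} The ratio $F(s)/s^2=\max\{\mS_1[\nu]:0\le\nu\le\rho_+/s\}$ is nonincreasing in $s$. Together with \eqref{eq:square}, this gives
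\[
\frac{m(s)}s\le\frac{2F(s)}{s^2}=1+\eta-2\,\mI[\nu_s/s-\mu_E].
\]
If $|\eta|<1$, then $\mu_E$ is a nonzero measure on the $\rho$-null set $\partial E$. If $\eta=1$, it has the unbounded density $\lambda/(\pi\sqrt{4-\lambda^2})$ on $(0,2)$. In both cases $\nu_s/s\ne\mu_E$, so $m(s)/s<1+\eta$.

\paragraph{Extinction Time} We have $m(s)\le2\int\re z\,d\rho_+=\frac{4(1+\eta)}{3\pi}$, with equality exactly when $\nu_s=\rho_+$. Let $\Phi(z)=\int G(z,z')\,d\rho_+(z')$, which is continuous on $\Cp$. By concavity of $\mS_s$, we have $\nu_s=\rho_+$ if and only if $\Phi(z)\le s\re z$ for $\rho_+$-almost every $z$. Along the real axis, Fatou's lemma gives
\[
\liminf_{\xi\downarrow0}\frac{\Phi(\xi)}\xi\ge\int\frac{2\re z}{|z|^2}\,d\rho_+=s_\star .
\]
For $|\eta|<1$ the last equality follows in polar coordinates, and for $\eta=1$ both sides are infinite. So $s\ge s_\star$ is necessary.

For sufficiency, let $|\eta|<1$. The vertical slices of $E$ are centered intervals, and $G$ decreases with the vertical separation of its arguments. Hence $\Phi(\xi+i\zeta)\le\Phi(\xi)$. On a horizontal slice of $E\cap\Cp$ of length $l$ at height $\zeta'\ne0$,
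\[
\partial_\xi\int_0^lG(\xi,\xi'+i\zeta')\,d\xi'=\frac12\log\frac{(\xi^2+l^2+\zeta'^2)^2-4\xi^2l^2}{(\xi^2+\zeta'^2)^2}\le\log\left(1+\frac{l^2}{\zeta'^2}\right)=\int_0^l\frac{2\xi'\,d\xi'}{\xi'^2+\zeta'^2}.
\]
Integrating in $\xi$ from $0$, and then over the slices, gives $\Phi(\xi)\le s_\star\xi$. This completes the proof of Theorem \ref{thm:life}. \qed

\end{document}
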